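# Gradient descent on invertible generative models: sharp recovery rates and universality of implicit regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible generator can fit any set of linear measurements exactly. It is nevertheless used as a prior with no penalty at all: one runs gradient descent on the data misfit from the zero latent code. We characterize what this procedure can compute, in continuous time, when the generator is nonlinear.

Consider a linear map with singular values $i^{-\alpha}$, composed with a nonlinear map whose Jacobians have condition number at most $K$, and put $k=(K-1)/(K+1)$. From $m$ Gaussian measurements, the worst-case squared error over this class has the optimal order $m^{1-2\alpha}$ if $2\alpha k^2<1$. It is $m^{-2\alpha(1-k^2)+o(1)}$ if $2\alpha k^2>1$. With no bound on $K$, implicit regularization is universal. Every generator can be perturbed, without changing its likelihood, so that gradient descent approximates any prescribed estimator that fits the data, including the posterior mean.

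## 1 Introduction

Generative models with a low-dimensional latent space regularize an inverse problem by restricting the set of candidate images (Bora et al., 2017). Invertible models impose no such restriction. Asim et al. (2020) found that they are still effective priors for compressive sensing and inpainting if the unpenalized misfit is minimized starting from $z=0$. They proposed that this approximately selects the solution of least latent norm, which stands in for the most likely image. For a linear generator both steps are exact, and they bounded the resulting error. Their experiments use nonlinear generators, for which the explanation remained a heuristic.

Several lines of work come close to this question. Posterior sampling has guarantees for general priors (Jalal et al., 2021; Adcock & Huang, 2025), but it is a different algorithm. Li & Hand (2026) refine the theory of linear generators. Heckel & Soltanolkotabi (2020) analyze gradient descent for untrained generators wide enough to stay near their linearization. The closest nonlinear result is that of Oymak & Soltanolkotabi (2019), who bound the distance travelled by the initial residual divided by the least singular value of the Jacobian. In our model, that estimate gives an error bound that does not decrease with $m$.

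The question also belongs to the study of implicit bias. Commuting parametrizations reduce to mirror descent and select the minimizer of a convex regularizer (Li et al., 2022). Particular models are known to behave differently (Razin & Cohen, 2020; Vardi & Shamir, 2021). Abbe & Sandon (2020) showed that stochastic gradient descent on specially built networks can simulate general learning algorithms, using extra weights as memory. An invertible generator has no extra latent coordinates, and to our knowledge its possible implicit biases have not been characterized.

We make three contributions.

- We prove a dimension-free recovery guarantee for gradient descent from zero on nonlinear invertible generators. It does not require the Jacobian to vary slowly.
- We show that its exponent is sharp. There is an exact threshold of nonlinearity beyond which gradient descent can lose the optimal rate.
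- We characterize the estimators that gradient descent can approximate. Every generator has an arbitrarily small perturbation with the same likelihood on which gradient descent approximates the Bayes estimator. It has another on which gradient descent is arbitrarily inaccurate.

## 2 Method

A *generator* is a smooth diffeomorphism $G:\mathbb R^n\to\mathbb R^n$, and $p_G$ is the density of $G(z)$ for $z\sim\mathcal N(0,I_n)$. Given $y=Ax_0$ with $A\in\mathbb R^{m\times n}$, we study the flow

$$\dot z=-\nabla f(z),\qquad z(0)=0,\qquad f(z)=\tfrac12\|AG(z)-y\|^2. \tag{1}$$

When it converges, we write $\hat x_G=\lim_{t\to\infty}G(z(t))$. Since $DG$ is invertible, every critical point of $f$ fits the data, so $A\hat x_G=y$.

Up to its speed, the flow depends on $(A,y)$ only through

$$\omega=(Q,b)=(A^TA,\,A^Ty)/\|A\|_F^2 .$$

We call $\omega$ a *problem* if $\operatorname{rank}A\ge2$ and $AG(0)\neq y$. An *estimator* is a Borel map $\Phi$ that assigns to each problem a solution of $Ax=y$. Any Borel rule for choosing a point of the solution set is an estimator.

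### 2.1 Details of the Generator Classes

The *distortion* of a generator $H$ is $\sup_z\|DH(z)\|\,\|DH(z)^{-1}\|$. For $K\ge1$, define $k$ and $\theta_K\in[0,\pi/2)$ by

$$k=\frac{K-1}{K+1},\qquad \sin\theta_K=\frac{K^2-1}{K^2+1}=\frac{2k}{1+k^2}.$$

For example, an invertible residual block $z\mapsto z+h(z)$ with $h$ smooth and $k$-Lipschitz (Behrmann et al., 2019) has distortion at most $K$.

An *$\varepsilon$-rearrangement* is a generator $R$ that fixes $0$, preserves $\mathcal N(0,I_n)$, and satisfies $\|R(z)-z\|\le\varepsilon$ for all $z$. The models $G$ and $G\circ R$ give every image the same likelihood. The latent codes they assign to an image differ by at most $\varepsilon$.

## 3 Applications

### 3.1 Compressive Sensing

We first take $G=L\circ H$. The linear map $L$ may be very ill conditioned, and the nonlinear map $H$ has bounded distortion. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $n$.

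**Theorem 1.** *Fix $\alpha>1/2$, $K\ge1$ and $\varepsilon>0$. Let $n\ge2m$, let $L\in\mathbb R^{n\times n}$ have singular values $\sigma_i=i^{-\alpha}$, and let $A$ have i.i.d. $\mathcal N(0,1)$ entries.*

*(a) With probability $1-o(1)$ over $A$, the following holds for every generator $H$ with $H(0)=0$ and distortion at most $K$. The flow (1) for $G=L\circ H$ converges for every signal. If $x_0$ is independent of $A$ and $\mathbb E\,x_0x_0^T\preceq LL^T$, then*

$$\mathbb E_{x_0}\|\hat x_G-x_0\|^2\le C_{\alpha,K,\varepsilon}\begin{cases}m^{1-2\alpha},&2\alpha k^2<1,\\ m^{-2\alpha(1-k^2)+\varepsilon},&2\alpha k^2\ge1.\end{cases}$$

*(b) If $2\alpha k^2>1$, there is a deterministic $1$-rearrangement $H$ of distortion at most $K$ with the following property. For $G=L\circ H$ and an independent $x_0\sim p_G=\mathcal N(0,LL^T)$, with probability $1-o(1)$,*

$$\|\hat x_G-x_0\|^2\ge m^{-2\alpha(1-k^2)-\varepsilon}.$$

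The first rate in (a) cannot be improved by any method. For Gaussian $x_0$ the estimator of Asim et al. is the posterior mean, and their lower bound on its error is $\sum_{i>m}\sigma_i^2\asymp m^{1-2\alpha}$. For $\alpha=1$, the threshold is $K=3+2\sqrt2$.

Part (a) allows out-of-distribution signals. By the Gaussian Poincaré inequality, it also covers $x_0\sim p_G$ whenever $H$ is $1$-Lipschitz and $\mathbb EH(z)=0$.

### 3.2 Inpainting and Other Linear Problems

The next theorem allows any generator and any distribution of measurements.

**Theorem 2.** *Let $n\ge3$, let $G$ be a generator, let $\omega$ be a random problem, and let $\Phi$ be an estimator. For every $\varepsilon>0$ there is a deterministic $\varepsilon$-rearrangement $R$ such that, with probability at least $1-\varepsilon$, the flow (1) for $G\circ R$ converges and*

$$\|\hat x_{G\circ R}-\Phi(\omega)\|\le\varepsilon .$$

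Suppose that $x_0\sim p_G$ has finite mean and is independent of $A$. The posterior mean is the barycenter of $p_G$ on the solution set, so it is an estimator. The law of $A$ may mix Gaussian matrices, masks and blurs of different sizes. Thus a single generator with density exactly $p_G$ makes gradient descent approximate the Bayes estimator for all of these tasks.

## 4 Theory

Both theorems rest on one geometric notion. A *$K$-descent path* for $f$ is a piecewise $C^1$ path on a compact interval, with nonzero one-sided velocities, along which $\nabla f\ne0$ and the angle between the velocity and $-\nabla f$ is at most $\theta_K$.

Suppose $z$ follows the gradient flow of $f\circ R$, where $R$ has distortion at most $K$. Then $w=R(z)$ obeys

$$\dot w=-DR\,DR^T\,\nabla f(w). \tag{2}$$

A positive multiple of $DR\,DR^T$ lies within $\sin\theta_K$ of the identity in operator norm. Hence $w$, if it is not constant, is a $K$-descent path on every finite time interval. This is the classical angle bound of Kantorovich.

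For least squares, descent paths are much shorter than the condition number suggests.

**Theorem 3.** *Let $B$ have nonzero singular values $s_1\ge\dots\ge s_m$, with right singular vectors $v_i$. If $k^2<p<1$, every $K$-descent path for $\frac12\|B(w-w_0)\|^2$ that starts at $0$ has length at most*

$$C_{K,p}\Big(\sum_{i\le m}(s_i/s_m)^{2p}\langle v_i,w_0\rangle^2\Big)^{1/2}.$$

The estimate of Oymak & Soltanolkotabi corresponds to $p=1$. For exact gradient flow on quadratics, Gupta et al. (2021) obtain a logarithmic dependence on the condition number. Theorem 1(b), with $\alpha$ large, shows that no $p<k^2$ is possible here.

We next show that the angle bound is the only constraint on gradient descent. For $f$ as in (1), call a solution $x$ *$K$-reachable* if $G^{-1}(x)$ is a limit of endpoints of $K$-descent paths from $0$. By (2), if $R(0)=0$ and $R$ has distortion at most $K$, then $\hat x_{G\circ R}$ is $K$-reachable whenever it exists. To state the converse, put

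$$\Gamma_n(K)=\max\Big\{K,\ \Big(\frac{K^2+1}2\Big)^{1/2}\Big(\frac{K^2+1}{2K}\Big)^{1/(n-2)}\Big\}.$$

For each $K$, we have $\Gamma_n(K)=K$ once $n$ is large enough.

**Theorem 4.** *Let $n\ge3$, let $G$ be a generator, and let $\omega$ be a random problem. Let $\Phi$ be an estimator such that $\Phi(\omega)$ is almost surely $K$-reachable. For all $K'>\Gamma_n(K)$ and $\varepsilon>0$, the conclusion of Theorem 2 holds with an $\varepsilon$-rearrangement of distortion at most $K'$.*

The difficulty is that $R$ is fixed before the problem is drawn, and the space of problems can have much larger dimension than the latent space. All proofs are in the Appendix.

## 5 Discussion

We have described the implicit regularization of invertible generators through descent paths, and derived sharp recovery exponents from that description.

*Does gradient descent approximate the solution of least latent norm?*

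Let $G=L\circ H$ with $H(0)=0$, and suppose the singular values of $DH$ lie in $[1,K]$. Let $\kappa$ be the condition number of $AL$. By Theorem 3, the latent norm of the limit exceeds the minimum by a factor of at most $C_{K,\varepsilon}\kappa^{k^2+\varepsilon}$. The examples in Theorem 1(b), with $\alpha$ large, show that the exponent $k^2$ is exact. The factor is therefore unbounded for every $K>1$.

*Does likelihood training explain the success of the method?*

It cannot do so alone, because it does not distinguish $G$ from $G\circ R$. For underdetermined problems, Theorem 2 lets $R$ select either the posterior mean or a solution arbitrarily far from it. In Theorem 1(b), the maximum likelihood estimator is Bayes optimal, while gradient descent loses a power of $m$. A recovery guarantee must use properties of the parametrization, as Theorem 1(a) does.

*How can one generator steer all problems at once?*

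Our rearrangement places a decision tree in latent space. At each node, the direction of the gradient determines which branch the trajectory enters. Fine corrugations hold it on that branch. After finitely many nodes, its position identifies the problem well enough for a final branch to lead it to the prescribed solution.

*What remains open?*

The tree can have exponentially many branches, so Theorems 2 and 4 do not give an efficient architecture. We treat noiseless measurements and continuous time, and we do not analyze L-BFGS. We also do not claim that trained Glow models have the form required by Theorem 1. It would be useful to know whether training can find favorable rearrangements.

## 6 Appendix

### 6.1 Proofs

We prove Theorems 3, 1, 4 and 2 in that order. The proof of Theorem 1(b) uses Theorem 4, whose proof uses none of the other theorems. Three supporting lemmas are stated and proved in Section 6.2.

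**Proof of Theorem 3.** Put $S=B^TB$, $\lambda_i=s_i^2$, $\xi_i=\langle v_i,w_0\rangle$ and $g=S(w-w_0)$. Parametrize the path on $[0,T]$ with speed $\|g\|\cos\theta_K$. The angle condition gives

$$\dot w=-(g+e),\qquad \|e\|\le\sin\theta_K\,\|g\|. \tag{3}$$

Let $g^\circ(t)=\exp(-tS)g(0)$ and $h=g-g^\circ$. In the basis $(v_i)$, we have $h_i(0)=0$ and $h_i+\dot h_i/\lambda_i=-e_i$.

Write $\|u\|_*^2=\int_0^Tt^{1-p}\|u(t)\|^2dt$. Applying Lemma 1 to each coordinate gives

$$\frac{2\sqrt p}{1+p}\|h\|_*\le\|e\|_*\le\frac{2k}{1+k^2}\|g\|_* .$$

Since $k<\sqrt p<1$, the coefficient on the left is strictly larger. Therefore $\|g\|_*\le C\|g^\circ\|_*$. Moreover,

$$\|g^\circ\|_*^2\le\sum_i\lambda_i^2\xi_i^2\int_0^\infty t^{1-p}e^{-2\lambda_it}dt\le\sum_i\lambda_i^p\xi_i^2 .$$

Let $T_0=\min(T,1/\lambda_m)$. By Cauchy–Schwarz,

$$I:=\int_0^{T_0}\|g\|\,dt\le p^{-1/2}\lambda_m^{-p/2}\|g\|_*\le C\Big(\sum_i(\lambda_i/\lambda_m)^p\xi_i^2\Big)^{1/2}.$$

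The length up to time $T_0$ is at most $I$.

If $T>T_0$, some $t\le T_0$ has $\|g(t)\|\le\lambda_mI$. The residual $r=\|B(w-w_0)\|$ satisfies $\|g\|\ge s_mr$, so it decreases by at least $s_m\cos\theta_K$ per unit length. The length after time $t$ is thus at most $r(t)/(s_m\cos\theta_K)\le I/\cos\theta_K$. ∎

**Proof of Theorem 1.** By rotational invariance, take $L=\operatorname{diag}(\sigma_i)$. Put $B=AL$ and $w_0=L^{-1}x_0$, and let $P$ be the orthogonal projection onto $\ker B$. We keep the notation of the preceding proof.

We use two standard bounds, each of which fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001; Halko et al., 2011, Section 10):

- The least singular value of an $a\times b$ standard Gaussian matrix is at least $|\sqrt a-\sqrt b|-t$.
- For a fixed matrix $M$, $\|AM\|\le(\sqrt m+t)\|M\|+\|M\|_F$.

Take $t=m^{1/4}$. Apply the first bound to the matrix $A_{\le i}$ of the first $i$ columns, for $i\le2m$. Apply the second to $L_{\ge i}$, which is $L$ with its first $i-1$ diagonal entries set to zero, for $i\le m$. Here $\|L_{\ge i}\|_F\le C\sqrt i\,\sigma_i$.

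We have $\sigma_is_{\min}(A_{\le i})\le s_i\le\|AL_{\ge i}\|$ and $s_m\ge\sigma_{2m}s_{\min}(A_{\le2m})$. Hence, with probability $1-o(1)$,

$$s_i/s_m\le C(m/i)^\alpha\quad(i\le m),\qquad s_i=(1+o(1))\sqrt m\,\sigma_i\quad(i\le2m^{1-\delta}), \tag{4}$$

where $\delta>0$ is any fixed number.

On the same event, let $v\in\ker B$ be a unit vector, $x=Lv$ and $j=\lfloor m/2\rfloor$. Then $\|x_{>j}\|\le\sigma_{j+1}$, and

$$c\sqrt m\,\|x_{\le j}\|\le\|A_{\le j}x_{\le j}\|=\|AL_{\ge j+1}v\|\le C\sqrt m\,\sigma_{j+1}.$$

It follows that

$$\|LP\|\le Cm^{-\alpha},\qquad \|LP\|_F^2\le j\|LP\|^2+\sum_{i>j}\sigma_i^2\le Cm^{1-2\alpha}. \tag{5}$$

*Part (a).* By (2) and Theorem 3, the path $w=H(z)$ has finite length. The flow therefore exists for all time, and $w$ converges to a solution $\hat w$.

Since $\hat w-w_0\in\ker B$, we have $\hat x_G-x_0=LP\hat w-LPw_0$. Using $\mathbb Ew_0w_0^T\preceq I$, we obtain for $k^2<p<1$

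$$\mathbb E_{x_0}\|\hat x_G-x_0\|^2\le2\|LP\|_F^2+C\|LP\|^2\sum_{i\le m}(s_i/s_m)^{2p}.$$

By (4) and (5), this is at most $Cm^{-2\alpha}\sum_{i\le m}(m/i)^{2\alpha p}$. Choosing $p$ close to $k^2$ gives both cases.

*Part (b).* Choose $K_0<K$, with associated $k_0$, and then $p<k_0^2$ and $\delta>0$, so that

$$q:=\alpha p(1-3\delta)>\max\{1/2,\ \alpha k^2-\varepsilon/2\}.$$

Let $v_0$ be the almost surely unique unit vector in $\ker B$ that is supported on the first $m+1$ coordinates and has positive first coordinate. Define

$$\Phi=L\big((I-P)w_0+m^qv_0\big).$$

This depends only on the solution set. We claim that, with probability $1-o(1)$, it is $K_0$-reachable for the generator $L$. We prove the claim by choosing the function $e$ in (3).

Fix $\eta_0$ with $2\sqrt p/(1+p)<\eta_0<\sin\theta_{K_0}$. Lemma 1 provides a smooth $\phi$, supported in some $[\tau_-,\tau_+]\subset(0,\infty)$, such that

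$$\int\tau^{1-p}(\phi+\phi')^2d\tau<\eta_0^2\int\tau^{1-p}\phi^2d\tau. \tag{6}$$

Fix $\gamma>1$ close to $1$. Let $i_j=\lceil m^\delta\gamma^j\rceil$, let $J$ be the last index with $i_J\le m^{1-\delta}$, and put $\mu_j=\lambda_{i_j}$. Define

$$h(t)=\sum_{j=0}^J\mu_0^{p/2}\mu_j^{1-p/2}\phi(\mu_jt)\,v_{i_j},\qquad \tilde e(t)=-\sum_{j=0}^J\mu_0^{p/2}\mu_j^{1-p/2}(\phi+\phi')(\mu_jt)\,v_{i_j}.$$

Let $t_0=\tau_+/\mu_0$ and $t_1=\tau_-/\mu_J$. We have

$$\|h(t)\|^2=\mu_0^pt^{p-2}\sum_j(\mu_jt)^{2-p}\phi(\mu_jt)^2,$$

and the same formula holds for $\tilde e$ with $\phi+\phi'$ in place of $\phi$.

For $t\in[t_0,t_1]$, the points $\log(\mu_jt)$ span $[\log\tau_-,\log\tau_+]$. By (4), their gaps are $(1+o(1))\,2\alpha\log\gamma$. After multiplication by the gap, the two sums are therefore Riemann sums for the integrals in (6). For $\gamma$ close enough to $1$ and $m$ large, uniformly on $[t_0,t_1]$,

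$$\|\tilde e\|\le\eta_0\|h\|,\qquad \|h(t)\|\ge c\mu_0^{p/2}t^{p/2-1}.$$

In particular,

$$\int_{t_0}^{t_1}\|h\|\,dt\ge c(\mu_0/\mu_J)^{p/2}\ge c'm^{\alpha p(1-2\delta)}.$$

Define $a$ by $a\int_{t_0}^{t_1}\|h\|\,dt=m^q$, so that $a=o(1)$. Let $w$ solve $\dot w=-(g+e)$ with $w(0)=0$, where

$$e=\tilde e\ \text{ on }[0,t_0),\qquad e=\tilde e-a\|h\|v_0\ \text{ on }[t_0,t_1],\qquad e=0\ \text{ afterwards.}$$

Then $g=g^\circ+h$ up to time $t_1$. The component of $w$ in $\ker B$ ends at $m^qv_0$, so $Lw(t)\to\Phi$.

It remains to check the inequality in (3). Given $A$, the $\xi_i$ are independent standard Gaussians. With probability $1-o(1)$, every $j\le J$ satisfies

$$\xi_{i_j}^2\le\log m,\qquad \sum_{i_j<i<i_{j+1}}\xi_i^2\ge cm^\delta .$$

For $\gamma$ close to $1$, the indices in this sum have $\mu_j/2\le\lambda_i\le\mu_j$.

Split $g^\circ=g'+g''$, where $g'$ is the component in the span of the $v_{i_j}$. Comparing each $i_j$ with the block of indices after it gives $\|g'(t)\|\le o(1)\|g''(t)\|$ uniformly in $t$. Since $g''$ is orthogonal to $g'+h$,

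$$\|h\|\le\|g'+h\|+\|g'\|\le(1+o(1))\|g\|\qquad(t\le t_1).$$

On $[t_0,t_1]$ this gives $\|e\|\le(\eta_0+o(1))\|g\|\le\sin\theta_{K_0}\|g\|$. On $[0,t_0)$ we have $\|e\|\le C\mu_0$, whereas the first block gives $\|g\|\ge c\mu_0m^{\delta/2}$. Finally, $g$ never vanishes, because $g''$ does not. Thus $w$ is a $K_0$-descent path on each finite interval, which proves the claim.

For large $m$ we have $\Gamma_n(K_0)=K_0<K$. Apply Theorem 4 to the law of the problem conditioned on the events above, with tolerance $m^{-\alpha}$. For the resulting $H$, with probability $1-o(1)$,

$$\|\hat x_G-x_0\|\ge m^q\sigma_{m+1}-\|LPw_0\|-m^{-\alpha}\ge\tfrac12m^{q-\alpha}.$$

The last step uses (5), Markov's inequality and $q>1/2$. The choice of $q$ finishes the proof. ∎

**Proof of Theorem 4.** Normalize $\|A\|_F=1$ and write $f_\omega$ for the loss. Its gradient $DG^T(QG-b)$ is jointly continuous in $(\omega,z)$. Let $\nu_\omega=-\nabla f_\omega/\|\nabla f_\omega\|$ wherever this is defined.

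Choose $K_1>K$ and $0<\beta<1/(2\sqrt n)$ such that

$$\Gamma_n(K_1)\,\frac{1+2\beta\sqrt n}{1-2\beta\sqrt n}<K'. \tag{7}$$

Put $\theta_1=\theta_{K_1}$. Fix $\tau<\theta_1/5$, small in terms of $\beta$ and $K_1$ as required in Step 4.

*Step 1: it suffices to come close to the target.* Put $w_\omega=G^{-1}(\Phi(\omega))$. After discarding probability $\varepsilon/3$, we may assume for some $M$ that $\|w_\omega\|\le M$ and that the nonzero eigenvalues of $Q$ are at least $1/M$.

On the ball of radius $M+1$ we then have $\sqrt{f_\omega(w)}\le C\|w-w_\omega\|$, and $\|\nabla\sqrt{f_\omega}\|\ge c$ wherever $f_\omega>0$. For small $\rho$, every $K'$-descent path that starts within $3\rho$ of $w_\omega$ therefore has length at most $C'\rho$. The constants depend only on $G$, $M$ and $K'$.

Fix $\rho$ so small that $G$ maps all such paths to within $\varepsilon$ of $\Phi(\omega)$. By (2), it suffices to construct an $\varepsilon$-rearrangement $R$ of distortion at most $K'$ for which $R(z(t))$ comes within $3\rho$ of $w_\omega$ at some time.

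*Step 2: finitely many routes.* Mollify a $K$-descent path that ends near $w_\omega$. Circular cones of half-angle below $\pi/2$ are convex, so we obtain a smooth regular curve $c:[0,1]\to\mathbb R^n$ with

$$c(0)=0,\qquad\angle(c',\nu_\omega(c))<\theta_1,\qquad\|c(1)-w_\omega\|<\rho. \tag{8}$$

The inequalities are open in $C^1$, so $c$ can be taken from a fixed countable family. Partition the problems according to the first curve of this family that works. Subdivide countably, so that within each piece the fields $\nu_\omega\circ c$ are pairwise within angle $\tau$.

Keep finitely many pieces and pass to compact subsets, losing probability at most $\varepsilon/3$. We obtain disjoint compact sets $\Omega_1,\dots,\Omega_N$, with curves $c_1,\dots,c_N$. Let $\Omega=\bigcup_i\Omega_i$.

Choose an open ball $U$ about $0$, small enough for two properties. First, for $\omega\in\Omega$, the field $\nu_\omega$ stays within angle $\tau$ of $\nu_\omega(0)$ on $U$. Second, for $z\in U$, the curve $t\mapsto c_i(t)+(1-t)z$ satisfies the inequalities in (8) for all $\omega\in\Omega_i$, and along it their fields are pairwise within $2\tau$.

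*Step 3: a decision tree.* Each node $v$ will have a position $z_v$ and a nonempty compact set $\Omega_v$ of problems. The root has position $0$ and set $\Omega$.

To *split* a node, consider the image on the unit sphere of the probability on $\Omega_v$ under $\omega\mapsto\nu_\omega(z_v)$. We use Vitali's covering theorem for Radon measures (Mattila, 1995, Theorem 2.8): if a family of closed balls contains arbitrarily small balls centered at each point of a set, then a disjoint subfamily covers almost all of that set.

Apply it with balls whose boundaries have measure zero. We get finitely many disjoint closed spherical caps, as small as we wish, whose interiors miss as little probability as we wish. Their centers are values of $\nu_\omega(z_v)$. Give $v$ one child for each cap. The child's set is a compact subset of $\Omega_v$ that maps into the interior of the cap. We arrange that all splits together lose probability at most $\varepsilon/3$.

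Split the root with caps of radius less than $\tau$. Consider one cap, with center $a$. For its problems, $\nu_\omega$ is within $2\tau$ of $a$ throughout $U$.

Let $d=\binom{n+2}2$ and $q_0=0$. Choose $q_1,\dots,q_d\in U$ such that each $q_j-q_{j-1}$ is within angle $\tau$ of $a$, and no nonzero polynomial of degree at most two vanishes at all of $G(q_1),\dots,G(q_d)$. This is possible because each point ranges over an open set, and so can be chosen to lower the dimension of the space of vanishing polynomials.

*The directions $\nu_\omega(q_1),\dots,\nu_\omega(q_d)$ determine $\omega$.* Suppose that two problems share them. Let $\ell_i$ and $\ell_i'$ be the coordinates of $Qx-b$ and $Q'x-b'$. The polynomials $\ell_i\ell_j'-\ell_j\ell_i'$ vanish at the chosen points, and hence identically. Since $\operatorname{rank}Q\ge2$, we may assume that $\ell_1$ and $\ell_2$ have independent linear parts. Then $\ell_1$ divides $\ell_1'$, so $\ell_1'=c\ell_1$ for a constant $c$. It follows that $\ell_i'=c\ell_i$ for all $i$. Since $\operatorname{tr}Q=\operatorname{tr}Q'=1$, we get $c=1$.

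By compactness, there is $\tau'\in(0,\tau)$ such that any two problems from different sets $\Omega_i$ have directions more than $4\tau'$ apart at some $q_j$.

Now grow this branch through depths $j=1,\dots,d$. Place its nodes of depth $j$ at distinct points of $U$ near $q_j$. Take them so close that each $\nu_\omega(z_v)$ is within $\tau'$ of $\nu_\omega(q_j)$, and each step from a parent to a child is within $2\tau$ of $a$. Split these nodes with caps of radius less than $\tau'$.

The nodes of depth $d+1$ are the leaves. Two problems in one leaf have directions within $4\tau'$ at every $q_j$. Hence each leaf set lies in a single $\Omega_i$.

Next we draw the edges. Each starts with a short straight segment from the parent, pointing to the center of the child's cap. If the child is not a leaf, the edge continues straight to the child. If the child is a leaf within $\Omega_i$, the edge follows the shifted copy of $c_i$ from Step 2. It then ends with a short segment in the direction $\nu_\omega$ of one of its problems. Round off all corners.

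For the problems of its child, every edge now satisfies:

1. Its tangent makes an angle less than $\theta_1$ with each $\nu_\omega$.
2. Along the edge, any two of the $\nu_\omega$ make an angle less than $5\tau$.
3. At both ends, its tangent makes an angle less than $5\tau$ with each $\nu_\omega$.

Also, each leaf edge ends at distance less than $2\rho$ from its targets $w_\omega$.

These conditions are open in $C^1$. At each node, the outgoing edges have distinct directions, and the incoming edge lies behind them. Since $n\ge3$, a small general position perturbation away from the non-leaf nodes makes the tree embedded.

*Step 4: align the gradients with the edges.* On an edge, use the tube coordinates $(s,u)$ of Section 6.2. Define the slope $\zeta_\omega=\nabla_uf_\omega/\partial_sf_\omega$ along the edge. By property 1, $\partial_sf_\omega<0$ and $\|\zeta_\omega\|<\tan\theta_1$.

Let $\zeta$ be the slope of one problem of the edge, multiplied by a cutoff that vanishes near the ends. If the cutoff differs from $1$ only close enough to the ends, properties 2 and 3 give $\|\zeta_\omega-\zeta\|\le C(K_1)\tau$.

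Apply Lemma 2 on every edge, with supports that avoid each other, the other edges and all nodes. Call the composition $R_1$. Along each edge,

$$\nabla(f_\omega\circ R_1)=J(\zeta)^T\nabla f_\omega=\partial_sf_\omega\cdot\big(1,\ W(\zeta)(\zeta_\omega-\zeta)\big).$$

For $\tau$ small in terms of $\beta$ and $K_1$, the losses $f_\omega\circ R_1$ therefore satisfy the hypothesis of Lemma 3.

*Step 5: hold the trajectories on the edges.* Let $r_j=r^{d+1-j}$ for $0\le j\le d$, where $r$ is small. Consider an edge that leaves a node of depth $j$ through a cap of angular radius $\vartheta$. Surround it by a tube of radius $r_j\tan\vartheta$, starting at distance $r_j$ from the parent and ending at the child.

Near the parent, this tube is a cylinder inside the cone over its cap. The caps are disjoint and the tree is embedded, so all tubes are disjoint for small $r$.

Suppose that a trajectory is on the end disc of the tube entering a non-leaf node $v$ of depth $j$, or that it starts at the root. Suppose also that its problem belongs to a child of $v$. The loss near $z_v$ is unchanged outside the tubes, and by property 3 the trajectory moves away from the incoming tube.

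Rescale about $z_v$ by $1/r_j$ and let $r\to0$. Since $r_{j-1}/r_j\to0$, the trajectory converges on bounded sets to the ray in direction $\nu_\omega(z_v)$, uniformly over the child's problems. This ray avoids the other cylinders. It crosses the child's entrance disc transversally, in a compact subset of its interior. For small $r$, the trajectory thus enters the correct tube, within a fixed smaller concentric disc.

Apply Lemma 3 in every tube, with that smaller disc. Call the composition $R_2$, and set $R=R_1\circ R_2$. By induction on depth, the trajectory of every retained problem follows its branch to the leaf. There $R(z)$ is within $3\rho$ of $w_\omega$.

The map $R$ fixes $0$ and preserves the Gaussian measure. Its displacement can be made at most $\varepsilon$. By (7), its distortion is at most $K'$ if the tolerance in Lemma 2 is small enough. Step 1 completes the proof. ∎

**Proof of Theorem 2.** Put $\Delta=\Phi(\omega)-G(0)$ and $c(t)=G^{-1}(G(0)+t\Delta)$. For $t<1$, the negative gradient at $c(t)$ is a positive multiple of $DG^TA^TA\Delta$, and the velocity is $DG^{-1}\Delta$.

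The inner product of these two vectors is $\|A\Delta\|^2>0$, and both are continuous on $[0,1]$. Their largest angle is therefore less than $\pi/2$. Choose $K$ so that this angle is at most $\theta_K$ with probability at least $1-\varepsilon/2$. Condition on that event and apply Theorem 4 with tolerance $\varepsilon/2$. ∎

### 6.2 Supporting Lemmas

The first lemma is a weighted maximal regularity estimate. Such estimates are known (Auscher & Axelsson, 2011). We need the exact constant, because it determines the exponent $k^2$.

**Lemma 1.** *Let $0<p<1$ and $\lambda>0$. If $h:[0,T]\to\mathbb R$ is Lipschitz and $h(0)=0$, then*

$$\int_0^Tt^{1-p}(h+\dot h/\lambda)^2dt\ge\frac{4p}{(1+p)^2}\int_0^Tt^{1-p}h^2dt .$$

*On $(0,\infty)$, the constant is optimal among smooth compactly supported functions.*

*Proof.* Rescale time so that $\lambda=1$. Let $a=(1-p)/(1+p)$ and $\psi=p/t-a$, so that $1-a^2=4p/(1+p)^2$. Expanding both sides verifies the identity

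$$t^{1-p}\big[(h+\dot h)^2-(1-a^2)h^2\big]=t^{1-p}(\dot h-\psi h)^2+\frac d{dt}\big[t^{1-p}(1+\psi)h^2\big].$$

The last bracket vanishes at $0$ and is nonnegative at $T$. This proves the inequality.

For $h=t^pe^{-at}$ on $(0,\infty)$, the square and both boundary terms vanish, so equality holds. A smooth cutoff at scale $\delta$ near $0$ changes the integrals by $O(\delta^p)$. The effect of a distant cutoff also tends to zero. ∎

The other two lemmas use *tube coordinates*. Let $c:[0,\ell]\to\mathbb R^n$ be a smooth embedded arc parametrized by length, with a parallel orthonormal normal frame $E_1,\dots,E_{n-1}$. The coordinates $(s,u)$ denote the point $c(s)+\sum_iu_iE_i(s)$.

In these coordinates the Euclidean metric is $(1+O(\|u\|))\,ds^2+\|du\|^2$, with no cross terms. The Gaussian measure is $\varrho(s,u)\,ds\,du$ with $\varrho$ smooth and positive. Give $s$ the index $0$. If $\Psi^{ab}$ is smooth, antisymmetric and compactly supported in the tube, then the vector field

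$$X^a=\varrho^{-1}\sum_b\partial_b\Psi^{ab} \tag{9}$$

satisfies $\operatorname{div}(\varrho X)=0$. Its flow therefore preserves the Gaussian measure.

For $\zeta\in\mathbb R^{n-1}$ with $\|\zeta\|=\tan\vartheta$, let $W(\zeta)$ be the symmetric matrix that multiplies $\zeta$ by $\cos\vartheta$ and $\zeta^\perp$ by $(\cos\vartheta)^{-1/(n-2)}$. Put

$$J(\zeta)=\begin{pmatrix}1&-(W(\zeta)\zeta)^T\\0&W(\zeta)\end{pmatrix}.$$

This matrix is smooth in $\zeta$, with $J(0)=I$ and $\det J=1$. Its singular values are $\sqrt{1\pm\sin\vartheta}$ and $(\cos\vartheta)^{-1/(n-2)}$. Its condition number is thus at most $\Gamma_n(K)$ when $\vartheta\le\theta_K$.

The second lemma prescribes a derivative along an arc. The method of small changes on nested neighborhoods follows Franks (1971) and Gromov (1986).

**Lemma 2.** *Let $\zeta(s)$ be smooth and vanish near the ends of $c$, with $\|\zeta\|\le\tan\theta_K$. For every $\varepsilon>0$ there is a Gaussian-preserving diffeomorphism $R$ that fixes $c$ pointwise and has derivative $J(\zeta(s))$ along it. It has distortion at most $\Gamma_n(K)+\varepsilon$, moves points by at most $\varepsilon$, and is the identity outside the $\varepsilon$-neighborhood of $c(\operatorname{supp}\zeta)$.*

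*Proof.* For large $N$, put $J_j=J(j\zeta/N)$ and $Y_j=\log(J_{j-1}^{-1}J_j)$. Each $Y_j$ has norm $O(1/N)$ and vanishes wherever $\zeta$ does. It has the form $\left(\begin{smallmatrix}0&a^T\\0&Z\end{smallmatrix}\right)$ with $\operatorname{tr}Z=0$.

Let $\chi$ be a cutoff supported in the unit ball and equal to $1$ near $0$. In (9), take $\Psi=\varrho(s,0)\chi(u/r)\tilde\Psi$, where

$$\tilde\Psi^{0i}=\frac{\langle a,u\rangle u_i}{n},\qquad\tilde\Psi^{il}=\frac{(Zu)_iu_l-(Zu)_lu_i}{n-1}.$$

Differentiation gives $X=(\langle a,u\rangle,Zu)+O(\|u\|^2)$ near the arc. Everywhere, $\|X\|=O(r)$ and $\|DX\|\le C_n\sup_s\|Y_j\|+O(r)$. The time-one map $S_j$ therefore fixes the arc and has derivative $J_{j-1}^{-1}J_j$ on it. For small $r$, it satisfies $\|DS_j-I\|=O(1/N)$.

Let $T_0$ be the identity and $T_j=T_{j-1}\circ S_j$. Choose the radius for $S_j$ so small that $DT_{j-1}$ is within $1/N$ of $J_{j-1}$ on its tube. On that tube, $DT_j$ has condition number at most $\Gamma_n(K)+O(1/N)$. Off that tube, $T_j=T_{j-1}$, so these errors do not accumulate. Take $R=T_N$, with $N$ large and all radii small. ∎

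The third lemma uses corrugations in the manner of Nash (1954). The pinning of gradient flows by small, rapid oscillations of the energy is familiar from Abeyaratne et al. (1996).

**Lemma 3.** *Let $\mathcal F$ be a family of smooth functions whose gradients form a compact set of continuous fields near $c$. Suppose that on $c$, every $f\in\mathcal F$ satisfies $\partial_sf<0$ and $\|\nabla_uf\|<\beta|\partial_sf|$.*

*For all small $r$, every subarc of $c$ and every $r'<r$, there is a Gaussian-preserving diffeomorphism $R$ that is the identity outside a compact subset of the open $r$-tube around the subarc, with $\|DR-I\|\le2\beta\sqrt n$ and $\|R(z)-z\|\le r$. For $f\in\mathcal F$, every gradient trajectory of $f\circ R$ that starts on the entrance disc with $\|u\|\le r'$ stays in the tube and reaches the end disc in finite time.*

*Proof.* Take $r$ so small that the hypotheses hold on the closed tube with a uniform margin. Fix $r''\in(r',r)$ and a small $\ell_0>0$. Let $\chi$ be a cutoff with values in $[0,1]$, compactly supported in the open tube. Let it equal $1$ where $\|u\|\le r''$ and $s$ is at least $\ell_0$ from both ends.

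In (9), take

$$\Psi^{0i}=-\Psi^{i0}=\beta\delta^2\varrho\chi\sin(u_i/\delta),$$

with all other entries zero. As $\delta\to0$, we have $X^0=O(\delta)$, $X^i=O(\delta^2)$ and $DX=V+O(\delta)$. The only nonzero entries of $V$ are $V_{0i}=-\beta\chi\sin(u_i/\delta)$ for $i\ge1$.

Along an orbit of duration one, $V$ changes by $O(\delta)$. Since $V^2=0$, the time-one map satisfies $DR=I+V+O(\delta)$ and moves points by $O(\delta)$. This gives the stated bounds on $R$.

Uniformly over $\mathcal F$, as $\delta\to0$, the gradient flow of $f\circ R$ reads

$$\dot s=(1+O(r))|\partial_sf|+o(1),\qquad \dot u_i=-\partial_if-\beta\chi|\partial_sf|\sin(u_i/\delta)+o(1).$$

For small $\delta$, we have $\dot s\ge c>0$ and $\|\dot u\|\le C$, with $c$ and $C$ independent of $\ell_0$. So $u$ changes by at most $C\ell_0/c$ in each of the two end layers.

Where $\chi=1$, we have $\dot u_i<0$ when $\sin(u_i/\delta)=1$, and $\dot u_i>0$ when $\sin(u_i/\delta)=-1$. In that region, each $u_i$ therefore stays within $2\pi\delta$ of its value on entry.

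Choose $\ell_0$ and then $\delta$ so that $2C\ell_0/c+2\pi\delta\sqrt n<r''-r'$. The trajectory then keeps $\|u\|<r''$. Since $\dot s\ge c$, it reaches the end disc. ∎
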